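# A Short Convergence Proof for the Parallel-in-Time Gradient-Type Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the convergence theorem of Deng and Heinkenschloss for their parallel-in-time gradient-type method for strictly convex linear-quadratic discrete-time optimal control (DTOC) problems. The theorem concerns the block companion matrix of a gradient iteration in which the parts $\mathbf M_0,\dots,\mathbf M_n$ of a Hermitian positive definite matrix $\mathbf M=\sum_d\mathbf M_d$ act with delays $0,\dots,n$. It asserts that the spectral radius is below one for all sufficiently small step sizes $\alpha>0$. We prove it for arbitrary complex parts by solving the eigenvalue equation for $1/\alpha$ and taking real parts. No perturbation theory or case distinction is needed. The same few lines show that every positive $\alpha<2/(\|\mathbf M\|+2\sum_d d\|\mathbf M_d\|)$ is admissible. For general splittings, no larger bound depending only on $\|\mathbf M\|$ and $\sum_d d\|\mathbf M_d\|$ is valid.

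**Key words** Optimal control, time parallelism, delayed gradient iteration, block companion matrix, step size

**AMS subject classifications** 49M05, 65F10, 39A30

## 1 Introduction

We give an elementary convergence proof for the parallel-in-time gradient-type method of Deng and Heinkenschloss [4] for strictly convex linear-quadratic DTOC problems. The method works on $N$ time subintervals simultaneously and takes the interface states and adjoints from the preceding iteration. As a result, different parts of the Hessian act on controls of different ages, and the error is propagated by a block companion matrix. The main result of [4], stated there as Theorem 3.1 and in general form as Theorem 3.3, says that this matrix has spectral radius below one for small positive step sizes $\alpha$.

The proof in [4] perturbs from $\alpha=0$. Continuity of polynomial roots places the eigenvalues near $0$ and $1$. Singular value estimates in two regions of the complex plane then confine the eigenvalues near $1$ to a cone, and the tip of this cone lies in the unit disk. The argument gives no explicit step size, and the conclusions of [4] ask for one.

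We instead ask how large $\alpha$ must be if there is an eigenvalue $\lambda$ with $|\lambda|\ge1$. The eigenvalue equation expresses $1/\alpha$ as a positive multiple of $1/(1-\lambda)$ plus a bounded term. Although $1/(1-\lambda)$ is unbounded, its real part is at most $1/2$. Hence $1/\alpha$ is bounded, which is the theorem.

The ingredients have been used in related settings. Reducing a matrix polynomial to a scalar one by means of an eigenvector is standard in work on numerical ranges; see, e.g., [8]. The closest spectral argument known to us is that of Bonazzoli, Haddar and Vu [2, Sec. 3] for one-shot inversion methods. They make this reduction and exclude $\lambda=1$ by definiteness, as we do. They then obtain explicit step sizes by treating real eigenvalues and three regions of nonreal eigenvalues separately. Kipnis and Komissarova [6] give explicit stability conditions for delay systems $x_j=Ax_{j-1}+Bx_{j-k}$ with $A$ close to the identity.

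Our use of a geometric sum corresponds to writing a delayed iterate as the current one minus a sum of increments, a standard device for asynchronous methods [1, Sec. 7.5], [7]. In particular, Sun, Hannah and Yin [7, Lemma 1] obtain the threshold $2/((2\tau+1)L)$ for coordinate descent with an $L$-Lipschitz gradient and delays at most $\tau$. Our threshold has the same form, and our estimate can be viewed as a spectral counterpart of their descent inequality. Their approach, which also covers nonlinear problems, constructs a Lyapunov function of the iteration history, tunes its weights, and passes from vanishing increments to vanishing gradients. None of these steps is needed here. The method of [4] is also the subject of the thesis [3], which we have not been able to consult.

Section 2 fixes the notation. Section 3 recalls the method, derives its companion matrix, and proves the theorem. The proof is contained in Section 3.3, and its general form, Theorem 3.2, can be read independently of the rest of the paper. Section 4 examines the step-size bound in two examples.

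## 2 Gradient Method

Let $Q_1,\dots,Q_K\in\mathbb R^{n_y\times n_y}$ be symmetric positive semidefinite and let $R_0,\dots,R_{K-1}\in\mathbb R^{n_u\times n_u}$ be symmetric positive definite. All other data are arbitrary real matrices and vectors of matching sizes. The DTOC problem of [4] reads

$$
\text{minimize }\ \sum_{k=1}^K\Big[\tfrac12y_k^TQ_ky_k+f_k^Ty_k+\tfrac12u_{k-1}^TR_{k-1}u_{k-1}+e_{k-1}^Tu_{k-1}\Big] \tag{2.1a}
$$

$$
\text{subject to }\ y_0=y_{\rm given},\qquad y_{k+1}=A_ky_k+B_ku_k+c_k,\quad k=0,\dots,K-1. \tag{2.1b}
$$

Stack the states $y_1,\dots,y_K$, the controls $u_0,\dots,u_{K-1}$ and the adjoints $p_0,\dots,p_{K-1}$ into vectors $\mathbf y,\mathbf u,\mathbf p$. Form $\mathbf c,\mathbf e,\mathbf f$ in the same way, adding $A_0y_{\rm given}$ to the first block of $\mathbf c$. Let $\mathbf Q,\mathbf R,\mathbf B$ be block diagonal with blocks $Q_k,R_k,B_k$. Let $\mathbf A$ have $A_k$ in block position $(k+1,k)$ for $k=1,\dots,K-1$, and zeros elsewhere.

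The state equation, the adjoint equation and the gradient of the objective $J$, regarded as a function of $\mathbf u$, are

$$
(\mathbf I-\mathbf A)\mathbf y=\mathbf B\mathbf u+\mathbf c,\qquad
(\mathbf I-\mathbf A)^T\mathbf p=\mathbf Q\mathbf y+\mathbf f,\qquad
\nabla J(\mathbf u)=\mathbf R\mathbf u+\mathbf e+\mathbf B^T\mathbf p. \tag{2.2}
$$

With $\mathbf L=(\mathbf I-\mathbf A)^{-1}$ we obtain $\nabla J(\mathbf u)=\mathbf H\mathbf u+\mathbf g$, where

$$
\mathbf H=\mathbf R+\mathbf B^T\mathbf L^T\mathbf Q\mathbf L\mathbf B,\qquad
\mathbf g=\mathbf e+\mathbf B^T\mathbf L^T(\mathbf Q\mathbf L\mathbf c+\mathbf f). \tag{2.3}
$$

The Hessian $\mathbf H$ is symmetric positive definite, so the optimal control is $\mathbf u^{(*)}=-\mathbf H^{-1}\mathbf g$.

Throughout, $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm. The classical iteration $\mathbf u^{(j+1)}=\mathbf u^{(j)}-\alpha\nabla J(\mathbf u^{(j)})$ converges to $\mathbf u^{(*)}$ from every starting point exactly when $0<\alpha<2/\|\mathbf H\|$.

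## 3 Parallel Gradient-Type Method

### 3.1 Statement of the Method

Choose $0=K_0<K_1<\dots<K_N=K$, and divide the block positions into the $N$ groups $\{K_i+1,\dots,K_{i+1}\}$, one for each time subinterval. The only blocks of $\mathbf A$ that couple different groups are $A_{K_1},\dots,A_{K_{N-1}}$. Let $\mathbf E$ be the part of $\mathbf A$ consisting of these blocks, and define $\mathbf F$ by $\mathbf I-\mathbf A=\mathbf F-\mathbf E$.

The method [4, Algorithm 2] lags the coupling terms by one iteration. Given $\mathbf u^{(0)},\mathbf y^{(-1)},\mathbf p^{(-1)}$, it computes, for $j\ge0$,

$$
\mathbf F\mathbf y^{(j)}=\mathbf E\mathbf y^{(j-1)}+\mathbf B\mathbf u^{(j)}+\mathbf c, \tag{3.1a}
$$

$$
\mathbf F^T\mathbf p^{(j)}=\mathbf E^T\mathbf p^{(j-1)}+\mathbf Q\mathbf y^{(j)}+\mathbf f, \tag{3.1b}
$$

$$
\mathbf u^{(j+1)}=\mathbf u^{(j)}-\alpha\big(\mathbf R\mathbf u^{(j)}+\mathbf e+\mathbf B^T\mathbf p^{(j)}\big). \tag{3.1c}
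$$

Because $\mathbf F$ does not couple different groups, the subintervals can be processed in parallel.

### 3.2 Reduction to a $(2N-1)$-Part Iteration Scheme

Deng and Heinkenschloss showed that (3.1) is a $(2N-1)$-part scheme in the sense of [5]. We include a derivation for completeness.

Regard the matrices as $N\times N$ arrays indexed by the groups. Then $\mathbf F$ is block diagonal, and it is invertible because it is unit lower triangular. The matrix $\mathbf E$ is supported on the first block subdiagonal. Hence $(\mathbf F^{-1}\mathbf E)^N=(\mathbf F^{-T}\mathbf E^T)^N=\mathbf 0$, and

$$
\mathbf L=\sum_{l=0}^{N-1}\mathbf L_l,\qquad \mathbf L_l=(\mathbf F^{-1}\mathbf E)^l\,\mathbf F^{-1}.
$$

Thus $\mathbf L_l$ is the $l$th block subdiagonal of $\mathbf L$, which is written $\mathbf I_{-l}\circ\mathbf L$ in [4]. Its transpose is $(\mathbf F^{-T}\mathbf E^T)^l\mathbf F^{-T}$. Applying each of (3.1a) and (3.1b) $N$ times gives, for $j\ge N-1$,

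$$
\mathbf y^{(j)}=\sum_{l=0}^{N-1}\mathbf L_l(\mathbf B\mathbf u^{(j-l)}+\mathbf c),\qquad
\mathbf p^{(j)}=\sum_{r=0}^{N-1}\mathbf L_r^T(\mathbf Q\mathbf y^{(j-r)}+\mathbf f).
$$

For $j\ge 2N-2$, the update (3.1c) therefore becomes

$$
\mathbf u^{(j+1)}=\mathbf u^{(j)}-\alpha\Big(\sum_{d=0}^{2N-2}\mathbf H_d\mathbf u^{(j-d)}+\mathbf g\Big), \tag{3.2}
$$

where

$$
\mathbf H_0=\mathbf R+\mathbf B^T\mathbf L_0^T\mathbf Q\mathbf L_0\mathbf B,\qquad
\mathbf H_d=\sum_{\substack{0\le r,l\le N-1\\ r+l=d}}\mathbf B^T\mathbf L_r^T\mathbf Q\mathbf L_l\mathbf B\quad(d\ge1). \tag{3.3}
$$

These matrices sum to $\mathbf H$, so the constant sequence $\mathbf u^{(*)}$ satisfies (3.2). Each step of (3.2) thus multiplies the vector of stacked errors $\mathbf u^{(j-d)}-\mathbf u^{(*)}$, $d=0,\dots,2N-2$, by

$$
\mathbf C(\alpha)=\begin{bmatrix}
\mathbf I-\alpha\mathbf H_0&-\alpha\mathbf H_1&\cdots&-\alpha\mathbf H_{2N-2}\\
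\mathbf I&&&\\
&\ddots&&\\
&&\mathbf I&\mathbf 0
\end{bmatrix}. \tag{3.4}
$$

### 3.3 Convergence Proof

The following is [4, Theorem 3.1], with an explicit range in place of "sufficiently small".

**Theorem 3.1** *Under the assumptions of Section 2, the matrix $\mathbf C(\alpha)$ has spectral radius less than one whenever*

$$
0<\alpha<\frac{2}{\|\mathbf H\|+2\sum_{d=1}^{2N-2}d\,\|\mathbf H_d\|}. \tag{3.5}
$$

*For these step sizes, the controls generated by (3.1) converge to $\mathbf u^{(*)}$ from every initialization.*

As in [4], we prove a statement about arbitrary splittings. For $n\ge0$ and $\mathbf M_0,\dots,\mathbf M_n\in\mathbb C^{m\times m}$, let

$$
\widetilde{\mathbf C}(\alpha)=\begin{bmatrix}
\mathbf I-\alpha\mathbf M_0&-\alpha\mathbf M_1&\cdots&-\alpha\mathbf M_n\\
\mathbf I&&&\\
&\ddots&&\\
&&\mathbf I&\mathbf 0
\end{bmatrix}.
$$

The next theorem has exactly the matrix hypotheses of [4, Theorem 3.3]. In particular, the individual $\mathbf M_d$ need not be Hermitian and need not commute.

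**Theorem 3.2** *Suppose that $\mathbf M=\sum_{d=0}^n\mathbf M_d$ is Hermitian positive definite. Then $\widetilde{\mathbf C}(\alpha)$ has spectral radius less than one whenever*

$$
0<\alpha<\frac{2}{\|\mathbf M\|+2\sum_{d=1}^{n}d\,\|\mathbf M_d\|}. \tag{3.6}
$$

**Proof:** Suppose that $\widetilde{\mathbf C}(\alpha)$ has an eigenvalue $\lambda$ with $|\lambda|\ge1$. By the last $n$ block rows, a corresponding eigenvector has blocks $v,\lambda^{-1}v,\dots,\lambda^{-n}v$, and we may take $\|v\|=1$. The first block row, multiplied by $v^*$, gives

$$
1-\lambda=\alpha\sum_{d=0}^n\lambda^{-d}\,v^*\mathbf M_dv .
$$

Since $v^*\mathbf Mv>0$, we have $\lambda\ne1$. Insert $\lambda^{-d}=1+(1-\lambda)\sum_{k=1}^d\lambda^{-k}$ and divide by $\alpha(1-\lambda)$:

$$
\frac1\alpha=\frac{v^*\mathbf Mv}{1-\lambda}+\sum_{d=1}^n\sum_{k=1}^d\lambda^{-k}\,v^*\mathbf M_dv. \tag{3.7}
$$

Here $0<v^*\mathbf Mv\le\|\mathbf M\|$ and $|\lambda^{-k}v^*\mathbf M_dv|\le\|\mathbf M_d\|$, while

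$$
\operatorname{Re}\frac1{1-\lambda}=\frac12-\frac{|\lambda|^2-1}{2|1-\lambda|^2}\le\frac12 .
$$

Taking real parts in (3.7) yields $1/\alpha\le\frac12\|\mathbf M\|+\sum_{d=1}^nd\,\|\mathbf M_d\|$, contrary to (3.6). □

Theorem 3.1 follows by taking $n=2N-2$ and $\mathbf M_d=\mathbf H_d$. Their sum $\mathbf H$ is symmetric positive definite, so $\mathbf C(\alpha)$ has spectral radius less than one. Its powers, and with them the errors, tend to zero.

## 4 Examples

The two examples below illustrate the step-size bound. They are not used in the convergence proof.

### 4.1 A Splitting for Which the Bound Is Attained

For $n=0$, condition (3.6) is the exact classical condition $0<\alpha<2/\|\mathbf M\|$. The bound is also attained in the presence of delays. Given $a>0$ and $b\ge0$, take $m=n=1$, $\mathbf M_0=a+b$ and $\mathbf M_1=-b$. Then $\|\mathbf M\|=a$ and $\sum_d d\|\mathbf M_d\|=b$. The characteristic polynomial of $\widetilde{\mathbf C}(\alpha)$ is

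$$
\chi(\lambda)=\lambda^2-\big(1-\alpha(a+b)\big)\lambda-\alpha b .
$$

If $\alpha\ge2/(a+2b)$, then $\chi(-1)=2-\alpha(a+2b)\le0$, so $\chi$ has a root in $(-\infty,-1]$. Hence (3.6) is the best condition that depends only on $\|\mathbf M\|$ and $\sum_d d\|\mathbf M_d\|$. We do not claim that it is optimal for the particular splittings (3.3).

### 4.2 A Control Problem with Contractive Dynamics

Suppose that $\|A_k\|\le\theta$ for all $k$, where $0<\theta<1$, and that every subinterval has $s=K/N$ time steps. In this case (3.5) yields a bound in terms of the problem data.

For $k\ge k'$, the $(k,k')$ block of $\mathbf L$ has norm at most $\theta^{k-k'}$. For $l\ge1$, each block row and each block column of $\mathbf L_l$ contains at most $s$ nonzero blocks, with distinct values of $k-k'>(l-1)s$. The norm of a block matrix is at most the largest row or column sum of its block norms. Therefore

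$$
\|\mathbf L\|,\ \|\mathbf L_0\|\le\frac1{1-\theta},\qquad
\|\mathbf L_l\|\le\theta^{(l-1)s}\,\frac{1-\theta^s}{1-\theta}\quad(l\ge1).
$$

Set $\kappa=\|\mathbf Q\|\|\mathbf B\|^2/(1-\theta)^2$. Then (2.3) gives $\|\mathbf H\|\le\|\mathbf R\|+\kappa$, and (3.3) gives

$$
\sum_d d\,\|\mathbf H_d\|\le2\|\mathbf Q\|\|\mathbf B\|^2\Big(\sum_l\|\mathbf L_l\|\Big)\Big(\sum_l l\,\|\mathbf L_l\|\Big)\le\frac{4\kappa}{1-\theta^s}.
$$

By Theorem 3.1, the method converges for

$$
0<\alpha<\frac{2}{\|\mathbf R\|+\kappa+8\kappa/(1-\theta^s)} .
$$

For fixed $s$, $\theta$ and data norms, this range does not depend on the number of subintervals.

## 5 Conclusions

We have proved the convergence theorem of Deng and Heinkenschloss for every complex splitting of a Hermitian positive definite matrix by taking the real part of the single identity (3.7). The proof also supplies a step-size bound of the kind requested in [4]. This bound does not involve the smallest eigenvalue of the Hessian, and it reduces to the classical one when $N=1$.

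The bound uses only norms, so it may be conservative for a given control problem. It does not identify the step size that minimizes the spectral radius. Like the theorem in [4], our analysis is restricted to linear-quadratic problems.
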